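# One split or almost $n$ rounds: a gap theorem for emptiness of split closures in the 0,1 hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee proved that it is NP-hard to decide whether a rational polytope in $[0,1]^n$ has an empty split closure. We prove a gap version of this theorem with the best possible exponent. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish polytopes that one split disjunction makes empty from polytopes that survive $r$ rounds of $t$-branch split cuts whenever $rt\le n^{1-\varepsilon}$. This holds for polytopes in $[0,1]^n$ with no integer point, a $0,\pm1$ constraint matrix, and integer right-hand sides of absolute value at most $n$. Consequently, Lee's problem is strongly NP-complete, and the split rank is NP-hard to approximate within $n^{1-\varepsilon}$. Separation of $t$-branch split cuts is also strongly NP-hard for every fixed $t$, which answers a question of Lee.

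**Keywords:** Integer programming; Split closure; Multi-branch split cuts; Split rank; Hardness of approximation

## 1 Introduction

Let $P\subseteq\mathbb R^n$ be a rational polytope, viewed as the relaxation of a pure integer program. For $(\pi,\pi_0)\in\mathbb Z^n\times\mathbb Z$, the *split set* $\{x:\pi_0<\pi x<\pi_0+1\}$ can be removed from $P$ without losing an integer point. The *split closure* of Cook, Kannan and Schrijver [10] is the intersection of the sets $\operatorname{conv}(P\setminus S)$ over all split sets $S$. The *split rank* of $P$ is the number of times this operation must be applied to reach $\operatorname{conv}(P\cap\mathbb Z^n)$.

Removing $t$ split sets at a time gives the *$t$-branch split closure* [14, 23]. A still stronger operation is the *$t$-dimensional lattice closure* [15],
$$\mathcal L_t(P):=\bigcap_{\Pi\in\mathbb Z^{t\times n}}\operatorname{conv}\{x\in P:\ \Pi x\in\mathbb Z^t\}.$$
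We write $\mathcal L_t^r$ for its $r$-th iterate. These operations are monotone, and
$$\mathcal L_t(P)\ \subseteq\ t\text{-branch split closure}\ \subseteq\ \text{split closure}\ \subseteq\ \text{Chvátal closure}.\tag{1}$$

Lee [22] showed that emptiness of the split closure is NP-complete, even for $P\subseteq[0,1]^n$. That reduction uses exponentially large numbers and concerns one round of ordinary split cuts. Lee asked whether a similar theorem holds for $t$-branch split cuts, and whether these cuts are NP-hard to separate. Our main result answers both questions, uses only small numbers, and allows almost linearly many rounds.

**Theorem 1.1.** *Fix $\varepsilon\in(0,1)$. Given a 3-CNF formula $\varphi$, one can compute in deterministic polynomial time a polytope $P=\{x\in[0,1]^n:Ax\le b\}$ with no integer point, and a rational point $x^*\in P$. The matrix $A$ has entries in $\{0,\pm1\}$, the vector $b$ is integral with $\|b\|_\infty\le n$, and the following hold.*

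*(a) If $\varphi$ is satisfiable, then $P$ is contained in a single split set.*

*(b) If $\varphi$ is unsatisfiable, then $x^*\in\mathcal L_t^r(P)$ for all positive integers $r,t$ with $rt\le n^{1-\varepsilon}$.*

The bound $n^{1-\varepsilon}$ cannot be replaced by $n$. Indeed, sequential convexification [2], applied to $t$ coordinates at a time, gives $\mathcal L_t^r(P)=\emptyset$ whenever $rt\ge n$ and $P\subseteq[0,1]^n$ has no integer point.

Section 2 discusses earlier work, Section 3 proves the theorem, and Section 4 draws consequences for emptiness, separation, optimization and rank.

## 2 Related work

The closest result is Lee's theorem [22]. It followed hardness results of Mahajan and Ralphs [24] for finding one split set that contains a polytope, and of Cornuéjols and Li [12] and Cornuéjols, Lee and Li [11] for emptiness of the Chvátal closure. These reductions start from Partition or Equality Knapsack, and so give weak NP-hardness. Strong NP-hardness is known for separating split cuts, by Caprara and Letchford [8], and for recognizing integrality of the $\{0,\frac12\}$-closure, by Brugger and Schulz [6]. None of these results gives a gap in the number of rounds that grows with $n$.

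Linear rank lower bounds are known for particular polytopes. Building on Buresh-Oppenheim et al. [7], Dash and Dubey [13] proved such a bound for $\mathcal L_t$, with $t$ fixed, on Tseitin polytopes. We use their general method of maintaining a family of surviving points. We combine it with the practice of keeping all short linear consequences consistent, as in Grigoriev [19]. The added difficulty is that our polytope must collapse under one split when $\varphi$ is satisfiable.

The first half of our reduction is related to hardness proofs for codes and lattices. Signed combinations of local assignments with consistent projections are the superassignments of Dinur, Kindler, Raz and Safra [16]. Song [26], improving a 2026 result of OpenAI, proved $n^{1-\varepsilon}$-hardness for the nearest codeword problem. Hair and Sahai [21] obtained polynomial gaps for shortest vectors in $\ell_p$ with $p>2$. The recent preprint [27] treats Euclidean shortest vectors and also discusses minimum distance; we have not compared its methods with ours.

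Lemma 3.1 below implies a gap for minimum distance, for which we claim no priority. We need more than such a gap: a sparse vector must violate a number of equations nearly proportional to its weight. We therefore prove the lemma in full, starting from the expanders of Guruswami, Umans and Vadhan [20]. The proof borrows ideas from the testing of threefold tensor codes [3] and from greedy decoding of expander codes [25].

## 3 Reduction from 3-SAT

We prove three lemmas. The first turns $\varphi$ into a homogeneous linear system, the second turns that system into a polytope, and the third serves to exclude integer points. We write $|\nu|$ for the number of nonzero entries of a vector $\nu$, and $\log$ for the binary logarithm. By padding, we may assume that $\varphi$ is larger than any given constant.

**Lemma 3.1.** *Fix $\theta\in(0,1)$. From $\varphi$ one can compute in polynomial time positive integers $k,w$, a matrix $D\in\{0,\pm1\}^{E\times V}$ with at most $k$ nonzero entries per column, and a vector $\chi\in\{0,1\}^V$. The number $w$ is at least the size of $\varphi$ and at most polynomial in it, $k\le w^\theta$, $|E|,|V|\le w^{1+\theta}$, and the following hold.*

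*(a) If $\varphi$ is satisfiable, some $\nu\in\{0,1\}^V$ with $|\nu|\le k$ satisfies $D\nu=0$ and $\chi\nu=1$ over $\mathbb Z$.*

*(b) If $\varphi$ is unsatisfiable, then for every prime $p$, every $\nu\in\mathbb F_p^V$ with $|\nu|\le w$ satisfies $|\nu|\le k|D\nu|$.*

*Proof.* Let $m_0$ be the size of $\varphi$, let $d=\lceil\log^2m_0\rceil$, and let $m=d^s$ be the least power of $d$ that is at least $m_0$. After adding unused variables, the set of assignments is $\Omega=\mathbb F_2^m$. Fix an integer $a\ge3$ with $a/(a-2)\le1+\theta/2$, and let $g$ be a power of two in $[d^{12},2d^{12}]$. Put
$$T=g^a,\qquad \eta=10^{-5},\qquad \Lambda=10^7T,\qquad \ell=a\lceil C\log m\rceil,\qquad W=2^{(1-2/a)\ell},$$
where the constant $C\ge1$ is chosen at the end. For large $m$ we have
$$6\le s\le d,\qquad \ell\le d-3,\qquad 4/d\le\eta,\qquad 8TW\le2^{(1-1/a)\ell}.$$

We use the following theorem of [20]; the linearity was observed by Cheraghchi [9]. Let $q\ge h\ge2$ be powers of two, and let $n_1,n_2\ge1$. There are explicit $\mathbb F_2$-linear maps $\Gamma_1,\dots,\Gamma_q:\mathbb F_q^{n_1}\to\mathbb F_q^{n_2}$ such that
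$$\sum_i|\Gamma_i(S)|\ge\big(q-(n_1-1)(h-1)n_2\big)|S|\qquad\text{whenever }|S|\le h^{n_2}.$$
Let $L\le d^5$ and $\ell-3\le L'\le d^5$. Take $q=T$, $h=T/g$, $n_1=L$ and $n_2=\lfloor L'/\log T\rfloor$. This gives linear maps $\Gamma_1,\dots,\Gamma_T:\mathbb F_2^L\to\mathbb F_2^{L'}$ with
$$\frac1T\sum_i\big(|S|-|\Gamma_i(S)|\big)\le d^{-2}|S|\qquad\text{whenever }|S|\le2^{(1-1/a)L'}/T.\tag{2}$$
In particular, (2) holds when $|S|\le W$.

An element of $S$ *collides* under a map if another element of $S$ has the same image. The number of colliding elements is at most twice the loss in cardinality.

**Claim 1.** *Let $S\subseteq\mathbb F_2^L\otimes\mathbb F_2^{n'}$ with $|S|\le W$, where $n'$ is arbitrary. On average over $i$, at most $\eta|S|$ elements of $S$ collide under $\Gamma_i\otimes I$.*

*Proof of Claim.* View the elements of $S$ as matrices with $n'$ columns. We show by induction on $n'$ that the average loss in cardinality is at most $2d^{-2}|S|\log|S|$. This suffices because $\log W\le d$. The case $n'=0$ is trivial.

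Partition $S$ by the first column into classes with $|S_1|\ge|S_2|\ge\cdots$, and let $x_j$ be the first column in $S_j$. Call $j$ *shadowed* if $\Gamma_ix_j=\Gamma_ix_{j'}$ for some $j'<j$. The loss on $S$ is at most the sum of the losses on the classes plus the total size of the shadowed classes.

By (2), the average number of shadowed indices in $[j]$ is at most $2d^{-2}(j-1)$. Summation by parts then bounds the average total size of the shadowed classes by $2d^{-2}\sum_{j\ge2}|S_j|$. Since $1+\log|S_j|\le\log|S|$ for $j\ge2$, the induction hypothesis gives the bound. ◇

Fix a prime $p$; the construction will not depend on it. For a subspace $K\subseteq\Omega$, a *$K$-vector* is a function $\nu:\Omega/K\to\mathbb F_p$. The cosets on which it is nonzero are its *atoms*. For $K'\supseteq K$, let $\nu[K']$ be the $K'$-vector obtained by summing $\nu$ within each coset of $K'$. Clearly $|\nu[K']|\le|\nu|$. The *discrepancy* of a $K$-vector $\nu$ and a $K'$-vector $\nu'$, for arbitrary $K,K'$, is $|\nu[K+K']-\nu'[K+K']|$.

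A family of subspaces $(K_i)_{i\in[T]}$ is *lossless over* a subspace $M$ if, for every $S\subseteq\Omega/M$ with $|S|\le W$, on average at most $\eta|S|$ elements of $S$ collide modulo $M+K_i$. This has two immediate consequences.

- **(L1)** Two distinct cosets of $M$ are congruent modulo $M+K_i$ for at most $\eta T$ indices $i$.
- **(L2)** For every $M$-vector $\xi$ with $|\xi|\le W$, some $i$ satisfies $|\xi[M+K_i]|\ge|\xi|/2$.

A *gluing system* for $M$ consists of three families $(K^u_i)_{i\in[T]}$, $u=1,2,3$, of subspaces containing $M$, with the following properties.

- **(G1)** Whenever $\{u,v,v'\}=\{1,2,3\}$, family $u$ is lossless over every $K^v_j$ and every $K^v_j+K^{v'}_l$.
- **(G2)** Let $I_1,I_2,I_3\subseteq[T]$ have size at least $T/2$, and let $y^u_i$ be a coset of $K^u_i$ for each $i\in I_u$. If any two of these cosets from different families meet, then some point lies in at least $T/4$ of the cosets of one family.

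The next claim says that sparse vectors that nearly agree are close to the projections of one sparse vector.

**Claim 2.** *Take a gluing system for $M$ and $K^u_i$-vectors $\nu^u_i$, each with at most $w'\le W/3$ atoms. Suppose that any two from different families have discrepancy at most $2\delta$. Then there is an $M$-vector $\mu$ with $|\mu|\le2w'$ such that:*

*(i) $|\mu[K^u_i]-\nu^u_i|\le\Lambda\delta$ for all $u,i$;*

*(ii) $|\mu[K]-\nu|\le\Lambda\delta$ for every $K\supseteq M$ and $K$-vector $\nu$ with $|\nu|\le w'$, provided that some family $u$ is lossless over $K$ and $\nu$ has discrepancy at most $2\delta$ with every $\nu^u_i$.*

*Proof of Claim.* Let $Z=\sum_{u,i}|\nu^u_i|$. The main step is the following assertion.

(∗) *Suppose that each vector has at most $W$ atoms and $Z>\Lambda\delta/5$. Then there are $x\in\Omega$ and $c\in\mathbb F_p\setminus\{0\}$ such that, for each $u$, we have $\nu^u_i(x+K^u_i)=c$ for at least $0.9T$ indices $i$.*

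A *cell* is a triple $(i_1,i_2,i_3)$ together with a coset of $K^1_{i_1}+K^2_{i_2}+K^3_{i_3}$. Its three vectors are the $\nu^u_{i_u}$. A *flag* is a cell together with an atom of one of its vectors lying in it, so there are $T^2Z$ flags. A flag is *crowded* if its cell contains another atom of the same vector. Applying the two parts of (G1) in succession shows that at most $2\eta T^2Z$ flags are crowded.

A cell is *defective* if it contains a coset counted in the discrepancy of two of its vectors. There are at most $6T^3\delta$ defective cells. A cell is *clean* if it is not defective and contains exactly one atom of each of its vectors. The three atoms of a clean cell carry the same value and meet pairwise.

The three vectors of a nondefective cell have equal sums over it. So a cell that has a flag but is not clean either is defective or has a crowded flag. If it has a crowded flag, then at least half of its flags are crowded. Otherwise it has at most three flags. Hence the number of flags in cells that are not clean is at most
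$$4\eta T^2Z+18T^3\delta\le5\eta T^2Z,$$
and the number $N_0$ of clean cells is at least $T^2Z/4$.

For a clean cell $\omega$, let $\omega^{u,i}$ be the cell whose triple is that of $\omega$ with the $u$-th index changed to $i$, and which contains the two atoms of $\omega$ from the other families. Choose $\omega$ and $i$ uniformly, and fix $v\ne u$. The pair $(\omega,i)$ is determined by $\omega^{u,i}$, the old index, and the atom of $\omega$ from family $v$. Thus a given cell equals $\omega^{u,i}$ with probability at most its number of flags from family $v$ divided by $N_0$. It follows that $\omega^{u,i}$ fails to be clean with probability at most $20\eta$, and that each clean cell occurs with probability at most $1/N_0$.

Consequently, for $u\ne v$ and independent uniform $i,j$, the cells $\omega^{u,i}$, $\omega^{v,j}$ and $(\omega^{u,i})^{v,j}$ are all clean with probability at least $1-60\eta$. When $\omega^{u,i}$ is clean, call its atom from family $u$ by the name $y^u_i$. If all three cells are clean, then $y^v_j$ meets the atom of $\omega$ from the third family. It therefore lies in $(\omega^{u,i})^{v,j}$, and so it meets $y^u_i$.

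Fix $\omega$ for which at most $180\eta T^2$ pairs $(i,j)$ fail, in total over the three pairs of families. All the atoms $y^u_i$ that are defined carry the same value $c$ as the atoms of $\omega$. Let $I_u$ consist of those $i$ for which $y^u_i$ is defined and meets at least $0.9T$ of the atoms $y^v_j$, for each $v\ne u$. Then $|I_u|\ge(1-1800\eta)T\ge0.9T$.

Take $i\in I_u$ and $j\in I_v$ with $u\ne v$, and let $v'$ be the third family. For at least $0.8T$ indices $l$, both $y^u_i$ and $y^v_j$ meet $y^{v'}_l$. By (L1) over $K^u_i+K^v_j$, they lie in the same coset of $K^u_i+K^v_j$, which means that they meet. Now (G2) gives a point $x$ in at least $T/4$ of the selected cosets of one family. By (L1), $x$ lies in all selected cosets of the other two families. By (L1) again, it lies in all those of the first. This proves (∗).

As long as $Z>\Lambda\delta/5$, apply (∗) and subtract from all $3T$ vectors the projections of the $M$-vector with the single value $c$ at $x+M$. Discrepancies do not change, and $Z$ falls by at least $2.4T$. There are therefore at most $2w'$ steps, and no vector ever has more than $3w'\le W$ atoms. The sum $\mu$ of the subtracted $M$-vectors satisfies (i), even with the bound $\Lambda\delta/5$. For (ii), property (L2) gives $|\mu[K]-\nu|\le2(2\delta+\Lambda\delta/5)\le\Lambda\delta$. ◇

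A *diagram* consists of:

- a list of subspaces of $\Omega$, called *nodes*, with repetitions allowed;
- a set of *links* $(K,K')$ between different nodes with $K\subseteq K'$;
- a set of *forbidden* cosets for each node of codimension at most $\ell$, none of which contains a satisfying assignment.

Its *size* is the number of nodes and links. A *labeling* $\nu$ gives each node $K$ a $K$-vector $\nu_K$, and we put $\|\nu\|=\max_K|\nu_K|$. The *error* of $\nu$ is the least $\delta$ such that $|\nu_K[K']-\nu_{K'}|\le\delta$ on every link and every $\nu_K$ has at most $\delta$ forbidden atoms. The diagram is *$(w',\lambda)$-sound* if every labeling with $\|\nu\|\le w'$ and error $\delta$ has $\|\nu\|\le\lambda\delta$.

We first construct a diagram with polylogarithmic codimensions, and then lower them to $\ell$.

**Claim 3.** *There is an integer constant $c_0$, independent of $C$, with the following property. One can construct in polynomial time a diagram of size at most $m^{c_0}$, with codimensions at most $d^5$, that is $(W/m^{c_0},m^{c_0})$-sound if $\varphi$ is unsatisfiable.*

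*Proof of Claim.* Let $U=\mathbb F_2^d$, so that $\Omega=U^{\otimes s}$. Take the maps $\Gamma_i$ with $L=d^2$ and $L'=d-3$. For each set $J$ of at most three coordinates of $U\otimes U$, choose a surjective linear map $B_{J,i}:U\otimes U\to U$ whose row space contains that of $\Gamma_i$ and whose rows include the unit vectors indexed by $J$.

A *frame of order $r$* is a partition of $[s]$ into $r$ parts, with a surjective linear map $U^{\otimes Y}\to U$ for each part $Y$. We regard it as the tensor product $\Phi:\Omega\to U^{\otimes r}$ of these maps. A *child* of $\Phi$ is obtained by merging two parts, ordered by their least elements, and applying some $B_{J,i}$ to their two output factors. Two children formed on disjoint pairs of parts have a common child, and its kernel is the sum of their kernels. We use only frames descended from the identity frame of order $s$. Their number is at most $(s+1)(s^2d^6T)^s=m^{O(1)}$.

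The diagram has a node $\ker\Phi$ for each frame $\Phi$ of order 4 or 5, and a link from each frame of order 5 to each of its children. For a clause $\gamma$, let $\Omega_\gamma$ be the subspace on which its variables vanish. For each $\Phi$ of order 5 with $\ker\Phi\subseteq\Omega_\gamma$, add the *check nodes*
$$\Omega_\gamma\cap\ker(\Gamma_i\Phi),\qquad i\in[T],$$
where now $L=d^5$ and $L'=\ell-3$. They have codimension at most $\ell$ and form a lossless family over $\ker\Phi$. Link $\ker\Phi$ to them, and forbid their cosets that falsify $\gamma$.

For a frame $\Phi$ of order at least 6, fix three disjoint pairs of parts. We show that the kernels of the children formed by $B_i:=B_{\emptyset,i}$ on these pairs are a gluing system for $\ker\Phi$. Property (G1) follows from Claim 1. For (G2), write $\Omega/\ker\Phi=\mathbb F_2^{d^2}\otimes\mathbb F_2^{d^2}\otimes\mathbb F_2^{n'}$. Then $y^1_i$ is the fiber of $B_i\otimes I\otimes I$ over some $\alpha_i$, and $y^2_j$ is the fiber of $I\otimes B_j\otimes I$ over some $\alpha'_j$. Because they meet,
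$$(I\otimes B_j\otimes I)\alpha_i=(B_i\otimes I\otimes I)\alpha'_j.$$
By Claim 1 for two-element sets, the maps $B_i$ with $i\in I_1$ have no common nonzero kernel vector. So $\sum_{i\in I_1}G_iB_i=I$ for suitable matrices $G_i$. The point $\sum_{i\in I_1}(G_i\otimes I\otimes I)\alpha_i$ then lies in $y^2_j$ for every $j\in I_2$.

Now let $\nu$ be a labeling with error $\delta$ and $\|\nu\|\le W/2^s$. For $r=5,\dots,s$, we give each frame $\Phi$ of order $r$ a $(\ker\Phi)$-vector $\nu_\Phi$ with at most $2^{r-5}\|\nu\|$ atoms, so that
$$|\nu_\Phi[\ker\Psi]-\nu_\Psi|\le\Lambda^{r-5}\delta\qquad\text{for every child }\Psi\text{ of }\Phi.$$
For $r=5$, use the labeling. For $r\ge6$, two children formed on disjoint pairs have discrepancy at most $2\Lambda^{r-6}\delta$, by comparison with their common child. Apply Claim 2. Part (ii) of that claim covers every child, because every pair of parts is disjoint from one of the three fixed pairs.

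At order $s$ we obtain $\mu:\Omega\to\mathbb F_p$ with $|\mu|\le W$ and $|\mu[K]-\nu_K|\le\Lambda^s\delta$ for every node $K$. Let $\mu_\gamma$ agree with $\mu$ on the assignments falsifying $\gamma$, and be zero elsewhere. Descend from the identity to a frame of order 5, and then to a check node $K$ for $\gamma$. At each merge, choose $J$ so that the variables of $\gamma$ remain coordinates of the output. At each step, use (L2) to choose $i$ so that the number of atoms in the projection of $\mu_\gamma$ falls by a factor of at most two.

Then $|\mu_\gamma|\le2^s|\mu_\gamma[K]|$. Moreover, $\mu_\gamma[K]$ is the part of $\mu[K]$ on the forbidden cosets, so it has at most $(\Lambda^s+1)\delta$ atoms. If $\varphi$ is unsatisfiable, every assignment falsifies a clause, and hence
$$\|\nu\|\le\Lambda^s\delta+\sum_\gamma|\mu_\gamma|\le\big(\Lambda^s+m2^s(\Lambda^s+1)\big)\delta=m^{O(1)}\delta.$$
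All the exponents depend only on $a$. ◇

**Claim 4.** *Let a diagram have codimensions at most $L$, where $\ell<L\le d^5$. Put $\kappa=\lceil(L-\ell)/4\rceil$ and $L'=L-\kappa$. One can construct in polynomial time a diagram with codimensions at most $L'$ and at most $5T^2$ times the size. If the old diagram is $(w',\lambda)$-sound, with $w'\le W/2$ and $\lambda\ge1$, then the new one is $(w'/2,8\Lambda\lambda)$-sound.*

*Proof of Claim.* Call a node *large* if its codimension exceeds $L'$, and *small* otherwise. For a large node $M$, take the maps $\Gamma_i:\Omega/M\to\mathbb F_2^{L'}$. Choose subspaces $K_i\supseteq M$ of codimension exactly $L'$ with $K_i/M\subseteq\ker\Gamma_i$. These are the *representatives* of $M$. A small node is its own sole representative.

Keep the small nodes, their forbidden cosets, and the links between them. Replace each large node $M$ by the following nodes and links.

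- Add its representatives $K_i$. For $i<j$, add the node $K_i+K_j$, with links from $K_i$ and $K_j$.
- For each old link $(M,K')$ and each representative $Y$ of $K'$, add a node $Y^+$ of codimension $L'$ with $M\subseteq Y^+\subseteq Y$, and the link $(Y^+,Y)$. For every $i$, also add the node $Y^++K_i$, with links from $Y^+$ and $K_i$.

The bounds on size and codimension are immediate.

Since $L'-\ell\ge3\kappa-3$ and $a\ge3$, inequality (2) applies to all subsets of $\Omega/M$ of size at most $2^{2\kappa}W$. Let $K\supseteq M$ with $\dim(K/M)\le2\kappa$. If an element of $S\subseteq\Omega/K$ collides modulo $K+K_i$, then all its preimages collide modulo $K_i$ within the preimage of $S$ in $\Omega/M$. Hence $(K_i)$ is lossless over $K$. Applying (2) to the set $K/M$ also shows that $K_i\cap K=M$ for all but $\eta T$ indices $i$.

Three copies of $(K_i)$ therefore satisfy (G1). For (G2), choose $i\in I_1$ and $j\in I_2$ with $K_i\cap K_j=M$, and take $x\in y^1_i\cap y^2_j$. For all but $\eta T$ indices $l\in I_3$, the spaces $K_i,K_j,K_l$ are independent modulo $M$. For these indices,
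$$y^3_l-x\subseteq(K_i+K_l)\cap(K_j+K_l)=K_l,$$
so $x\in y^3_l$.

Let $\nu'$ label the new diagram, with $\|\nu'\|\le w'/2$ and error $\delta$. For each large $M$, Claim 2 gives an $M$-vector $\nu_M$ with at most $w'$ atoms. Its projections differ from the labels of its nodes $K_i$ and $Y^+$ in at most $\Lambda\delta$ entries. Together with the labels of the small nodes, these vectors form a labeling $\nu$ of the old diagram.

Consider an old link $(M,K')$ with $M$ large, and let $\xi=\nu_M[K']-\nu_{K'}$. Then $|\xi|\le W$, and $|\xi[Y]|\le(2\Lambda+1)\delta$ for every representative $Y$ of $K'$. Using (L2) if $K'$ is large, we get $|\xi|\le6\Lambda\delta$. So $\nu$ has error at most $6\Lambda\delta$, and $\|\nu\|\le6\Lambda\lambda\delta$. Every label of $\nu'$ differs in at most $(\Lambda+1)\delta$ entries from a projection of a label of $\nu$. Thus $\|\nu'\|\le8\Lambda\lambda\delta$. ◇

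Start from Claim 3 and apply Claim 4 until all codimensions are at most $\ell$. This takes $O(\log d)$ steps, and changes each parameter by a factor of at most $2^{O(\log^2d)}\le m$. The final diagram has size at most $m^{c_0+1}$. If $\varphi$ is unsatisfiable, it is $(W/m^{c_0+1},m^{c_0+1})$-sound.

Let $V$ be the set of pairs consisting of a node and one of its cosets. Let the equations $D\nu=0$ say that $\nu_K[K']=\nu_{K'}$ on every link and that $\nu$ vanishes on the forbidden cosets. Let $\chi$ be the indicator vector of the cosets of one fixed node. Put $k=m^{2c_0+2}$ and $w=\lfloor W/m^{c_0+1}\rfloor$. Every column of $D$ has at most $k$ nonzero entries.

A satisfying assignment selects one coset of each node, which gives (a). Soundness gives (b), because $|\nu|\le m^{c_0+1}\|\nu\|$ and the error of $\nu$ is at most $|D\nu|$. Finally, $|E|,|V|\le m^{c_0+1}2^\ell\le m^{c_0+1}W^{1+\theta/2}$ and $W\ge m^C$. All the stated bounds follow when $C$ is large enough. □

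**Lemma 3.2.** *There is an absolute constant $c_1\ge1$ with the following property. From the output of Lemma 3.1 one can compute in polynomial time a polytope $Q\subseteq[0,1]^N$ with $N=O(kw^{1+\theta})$, and a point $x^0\in Q$, such that:*

*(a) if $\varphi$ is satisfiable, then $Q$ is contained in a split set;*

*(b) if $\varphi$ is unsatisfiable, then $x^0\in\mathcal L_t^r(Q)$ for all positive integers $r,t$ with $rt\le w/(c_1k^5\log w)$.*

*Proof.* Choose a prime $p$ with $24k\le p\le48k$, and put $\beta=(p-1)/(2p)\in\frac1p\mathbb Z$. For each $a$ in the disjoint union $E\cup V$, introduce a *block* of variables $x_{a,1},\dots,x_{a,4p}$. Define
$$X_a=\sum_{j=1}^{4p}x_{a,j}-2(p-1),\qquad R_v=pX_v-\sum_{e\in E}D_{ev}X_e-(k+1)\chi_v\quad(v\in V),$$
and let
$$Q:=\{x\in[0,1]^N:\ -1\le R_v\le1\ \text{ for all }v\in V\}.\tag{3}$$
Note that $X_a=0$ when all coordinates of block $a$ equal $\beta$. To obtain $x^0$, set every coordinate to $\beta$, and add $1/p$ to the first $k+1$ coordinates of each block $v$ with $\chi_v=1$. All the $R_v$ vanish at $x^0$.

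If $\varphi$ is satisfiable, take $\nu$ from Lemma 3.1(a). On $Q$ we have
$$-k\le\sum_v\nu_vR_v=p\sum_v\nu_vX_v-(k+1)\le k.$$
Hence $0<\sum_v\nu_vX_v<1$, which proves (a).

Assume from now on that $\varphi$ is unsatisfiable. Call $F\subseteq E$ *admissible* if $|F|\le w/(4k)$. For such $F$, let
$$\mathcal S(F)=\{\nu\in\mathbb F_p^V:\ |\nu|\le w/2,\ \operatorname{supp}(D\nu)\subseteq F\}.$$
By Lemma 3.1(b), every member has weight at most $w/4$. Thus $\mathcal S(F)$ is a linear space, and $\mathcal S(\emptyset)=\{0\}$. Let $\operatorname{cl}(F)$ be the union of the supports of its members. A uniformly random member has expected weight $(1-1/p)|\operatorname{cl}(F)|$, so $|\operatorname{cl}(F)|\le w/2$.

Call $e$ and $v$ *neighbors* if $D_{ev}\ne0$, and let $n_v(F)\le k$ be the number of neighbors of $v$ in $F$. We say that $F$ *freezes* the blocks $e\in F$ and the blocks $v$ all of whose neighbors lie in $F$. The unit vector of a frozen $v$ belongs to $\mathcal S(F)$.

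An *$F$-state* is a point of $Q\cap\frac1p\mathbb Z^N$ with the following properties.

- **(S1)** Every frozen block is a $0,1$ vector.
- **(S2)** In an unfrozen block $e$, all coordinates equal $\beta$. For an unfrozen block $v$, we have $R_v=0$, and all coordinates are within $(1+2n_v(F))/p$ of $\beta$.
- **(S3)** $\sum_v\nu_v(pX_v)\equiv0\pmod p$ for every $\nu\in\mathcal S(F)$.

The point $x^0$ is an $\emptyset$-state.

Write $\mathbf u_{a,j}$ for the unit vectors of $\mathbb R^N$. We use three kinds of *moves*, each with an *owner*:

- the *transfers* $(\mathbf u_{a,j}-\mathbf u_{a,j+1})/p$, for $j<4p$, owned by $a$;
- the *shift* $\mathbf u_{v,1}/p$, owned by $v\in V$;
- the *shift* $\big(\sum_{j\le p}\mathbf u_{e,j}+\sum_vD_{ev}\mathbf u_{v,1}\big)/p$, owned by $e\in E$.

The shift of $v$ increases $R_v$ by one, and no other move changes $R_v$. A move is *$F$-available* if its owner is unfrozen and, in the case of the shift of $v$, also $v\notin\operatorname{cl}(F)$. Enlarging $F$ can only remove available moves. Any one block can be frozen by adding at most $k$ elements to $F$.

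**Claim 5.** *Let $F\subseteq F'$ be admissible. Let $y$ be obtained from an $F$-state by adding or subtracting distinct $F$-available moves, possibly none, whose owners are frozen by $F'$. Then $y$ is a convex combination of $F'$-states.*

*Proof of Claim.* The moves do not touch the blocks frozen by $F$. They keep every $X_e$ integral and every $R_v$ in $[-1,1]$. They also preserve (S3) for $F$, because each $\nu\in\mathcal S(F)$ has $(D\nu)_e=0$ for $e\notin F$ and $\nu_v=0$ for $v\notin\operatorname{cl}(F)$.

Thus the linear function $f(\nu)=\sum_v\nu_v(pX_v(y))$ on $\mathcal S(F')$ vanishes on $\mathcal S(F)$, which is the kernel of $\nu\mapsto(D\nu)_{F'\setminus F}$. So there are residues $\Delta_e$ with
$$f(\nu)+\sum_{e\in F'\setminus F}\Delta_e(D\nu)_e\equiv0\pmod p\qquad\text{for all }\nu\in\mathcal S(F').$$
Represent each residue by a random integer $\Delta_e\in(-p,p)$ of mean zero. For each $e\in F'\setminus F$, add $\Delta_e/(4p)$ to every coordinate of block $e$. For each neighbor $v$ of $e$, add $D_{ev}\operatorname{sign}(\Delta_e)/p$ to a uniformly random set of $|\Delta_e|$ coordinates of block $v$. The resulting random point has mean $y$, has the same values $R_v$ as $y$, and satisfies (S3) for $F'$.

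In a block $e\in F'\setminus F$, each coordinate is within $3/p+1/4\le3/8$ of $\beta$. In a block $v$, each newly frozen neighbor has changed each coordinate by at most $2/p$, counting its shift. The moves owned by $v$ contribute at most $3/p$, and occur only if $F'$ freezes $v$. Since $(2k+4)/p\le1/4$, the point lies in $Q$, and it satisfies (S2) for $F'$.

Every newly frozen block has an integral coordinate sum. For a block $v$, this is (S3) applied to its unit vector. A point of the unit cube with an integral coordinate sum is a convex combination of $0,1$ vectors with the same sum. Decomposing the newly frozen blocks in this way gives $F'$-states. ◇

**Claim 6.** *Let $x$ be an $F$-state and let $\pi\in\mathbb Z^N$. If $\pi z\in\mathbb Z$ for every $F$-available move $z$, then $\pi x\in\mathbb Z$.*

*Proof of Claim.* Both the hypothesis and the conclusion depend only on $\pi$ modulo $p$. In view of the transfers, we may assume that $\pi$ has a constant value $\pi_a$ on each unfrozen block $a$. Put $\nu_v=\pi_v$ for unfrozen $v$, and $\nu_v=0$ otherwise.

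The shifts owned by $V$ show that $\nu$ is supported on $\operatorname{cl}(F)$ modulo $p$. The shifts owned by $E$ show that $(D\nu)_e\equiv0$ for $e\notin F$. Hence $\nu\bmod p$ belongs to $\mathcal S(F)$. The frozen blocks and the blocks $e$ contribute integers to $\pi x$. The remaining contribution differs by an integer from $\sum_v\nu_vX_v$, which is an integer by (S3). ◇

Let $t\le w$, and put $h=\lceil p^2\ln(2pw)\rceil$ and $G=(p-1)h$. The next claim is a weak form of a theorem of Alon, Linial and Meshulam [1].

**Claim 7.** *Given $h$ bases of a subspace $H\subseteq\mathbb F_p^t$, every element of $H$ is the sum of a sublist of their concatenation.*

*Proof of Claim.* Let $\zeta$ be a primitive $p$-th root of unity and let $\psi(j)=|1+\zeta^j|/2$. Then $\psi(j)\le\exp(-1/p^2)$ for $j\ne0$ in $\mathbb F_p$. Consider the sum of a uniformly random sublist. Its Fourier coefficient at a linear functional $\sigma$ on $H$ has absolute value $\prod_z\psi(\sigma(z))$, where $z$ runs over the list. The arithmetic-geometric mean inequality, applied across the $h$ bases, gives
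$$\sum_\sigma\prod_z\psi(\sigma(z))\le\Big(\sum_{j\in\mathbb F_p}\psi(j)^h\Big)^{\dim H}\le\Big(1+\frac1{2w}\Big)^w<2.$$
The term $\sigma=0$ equals one. By Fourier inversion, every element of $H$ has positive probability. ◇

**Claim 8.** *Let $x$ be an $F$-state with $|F|+2kGt\le w/(4k)$, and let $\Pi\in\mathbb Z^{t\times N}$. There is a set $F''$ with $|F''|\le|F|+2kGt$ such that $x$ is a convex combination of points $y$ that satisfy $\Pi y\in\mathbb Z^t$ and lie in the convex hull of the $F''$-states.*

*Proof of Claim.* For $y\in\frac1p\mathbb Z^N$, put $\rho(y)=p\Pi y\bmod p$. Thus $\Pi y$ is integral exactly when $\rho(y)=0$.

Start with $F'=F$ and $H=\mathbb F_p^t$, and repeat the following step for as long as possible. Find a proper subspace $H'\subset H$ such that fewer than $G(\dim H-\dim H')$ of the $F'$-available moves $z$ have $\rho(z)\notin H'$. Enlarge $F'$ to freeze the owners of these moves, and replace $H$ by $H'$.

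In total, this adds at most $kGt$ elements to $F$. At the end, the images of all $F'$-available moves lie in $H$, and at least $G(\dim H-\dim H')$ of them lie outside any subspace $H'\subseteq H$. By Edmonds' base packing theorem [17], this is exactly the condition for the list of images to contain $G$ disjoint bases of $H$. Let $F''$ extend $F'$ by freezing the owners of the at most $Gt$ moves in these bases.

By Claim 5, $x$ is a convex combination of $F'$-states, so it suffices to treat one such state $x'$. If $\sigma\in\mathbb Z^t$ annihilates $H$ modulo $p$, then Claim 6 applied to $\pi=\sigma\Pi$ gives $\sigma\rho(x')=0$. Hence $\rho(x')\in H$.

Divide the bases into $p-1$ groups of $h$. By Claim 7, group $j$ contains moves whose sum $z_j$ has $\rho(z_j)=-\rho(x')$. The $p$ points
$$x'+z_1,\quad\dots,\quad x'+z_{p-1},\quad x'-(z_1+\dots+z_{p-1})$$
have average $x'$, and $\rho$ vanishes on each of them. By Claim 5, each is a convex combination of $F''$-states. ◇

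The sets $\mathcal L_t^j(Q)$ are convex. So Claim 8 and induction on $j$ show that $\mathcal L_t^j(Q)$ contains every $F$-state with $|F|+2kGtj\le w/(4k)$. In particular, $x^0\in\mathcal L_t^r(Q)$ when $rt\le w/(8k^2G)$. Since $G=O(k^3\log w)$, this proves (b). □

For unsatisfiable $\varphi$, the polytope $Q$ may contain integer points. We exclude them by taking a product with the following polytope. It is a variant of the examples in [13], with the XOR substitution also used in [18].

**Lemma 3.3.** *There is a constant $c_2>0$ such that, for large $w$, one can construct in time polynomial in $w$ a polytope $Q_0$ in a unit cube of dimension $O(w)$ with the following properties. It has no integer point, a $0,\pm1$ constraint matrix, and bounded integral right-hand sides. Moreover, $(\frac12,\dots,\frac12)\in\mathcal L_t^r(Q_0)$ whenever $rt\le c_2w$.*

*Proof.* Take an unsatisfiable Tseitin formula on an explicit bounded-degree expander with $\Theta(w)$ edges. Its clauses have bounded length, and every resolution refutation of it has width $\Omega(w)$ [4]. A decision tree that always finds a falsified clause yields a refutation whose width is at most the depth of the tree. Hence, for some $c_2>0$, an adversary can answer any $c_2w$ adaptive queries to variables without falsifying a clause.

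Replace each variable by the XOR of a pair of new variables. For each clause, and each $0,1$ assignment $\alpha$ to its pairs that falsifies it, impose
$$\sum_{j:\alpha_j=0}y_j+\sum_{j:\alpha_j=1}(1-y_j)\ge1.$$
With the bounds $0\le y\le1$, these inequalities define $Q_0$, which has no integer point.

After at most $c_2w$ queries, consider a point $y$ in which each queried pair is a $0,1$ pair with the answered XOR, and every other pair is $(\frac12,\frac12)$. Such a point lies in $Q_0$.

Given $\Pi$ with $t$ rows, the vector $2\Pi y\bmod2$ is a sum of vectors in $\mathbb F_2^t$, one for each unqueried pair. It is therefore the sum of at most $t$ of them. Query the corresponding variables, and set each of their pairs uniformly at random to one of the two assignments with the answered XOR. The new point $y'$ has mean $y$, and $\Pi y'$ is integral. Induction on the number of remaining rounds completes the proof. □

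*Proof of Theorem 1.1.* Apply the three lemmas with $\theta=\varepsilon/10$. In (3), replace each variable by $p$ copies constrained to be equal, and write each term $px_{v,j}$ as the sum of its copies. The resulting polytope $\widetilde Q$ has a $0,\pm1$ constraint matrix and integral right-hand sides of absolute value at most $4p^2\le pN$. Let $P=\widetilde Q\times Q_0$, and let $x^*$ consist of the copied point $x^0$ and the center of the second cube. Then $P$ has the required form and no integer point. Part (a) follows from Lemma 3.2(a).

Two facts follow directly from the definition of $\mathcal L_t$. First, an integral affine map that sends one polytope into another does the same for their closures. Second, the closure of a product contains the product of the closures: write $\Pi=(\Pi_1,\Pi_2)$ and decompose the two components independently. So, for unsatisfiable $\varphi$, we have $x^*\in\mathcal L_t^r(P)$ whenever
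$$rt\le\min\{w^{1-5\theta}/(c_1\log w),\ c_2w\}.$$
The dimension is $n=O(k^2w^{1+\theta})=O(w^{1+3\theta})$, so $n^{1-\varepsilon}=O(w^{1-7\theta})$. As $w$ may be assumed large, part (b) follows. □

## 4 Implications

Fix $\varepsilon\in(0,1)$, and let $r=r(n)$ and $t=t(n)$ be positive integers with $rt\le n^{1-\varepsilon}$ for all large $n$. This includes all constant $r$ and $t$. In this section, *closure* means any one of the four operations in (1). All four make a polytope inside a split set empty, and the $r$-th iterate of each contains $\mathcal L_t^r(P)$. Theorem 1.1 therefore gives the next two results.

**Theorem 4.1 (Emptiness).** *Deciding whether the $r$-th closure of a rational polytope $P\subseteq[0,1]^n$ is empty is strongly NP-hard, even if $P$ is known to contain no integer point.*

Emptiness of the first split closure is in NP [22, Lemma 3.1], so that problem is strongly NP-complete.

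**Theorem 4.2 (Separation).** *Given a rational polytope $P\subseteq[0,1]^n$ and a rational point of $P$, deciding whether the point lies outside the $r$-th closure of $P$ is strongly NP-hard.*

Here we use that the coordinates of $x^*$ have denominator $p$ or $2$. For $r=1$ and the $t$-branch split closure, these theorems answer the two questions on $t$-branch split cuts in [22].

Optimization remains hard when an integer feasible point is known.

**Corollary 4.3 (Optimization).** *For polytopes in $[0,1]^n$ whose only integer point is the origin, it is strongly NP-hard to distinguish the following cases: the maximum of $x_n$ over the first closure is $0$; the maximum of $x_n$ over the $r$-th closure is $1$.*

*Proof.* Take $P$ from Theorem 1.1, with $\varepsilon/2$ in place of $\varepsilon$, and let
$$\widehat P=\{(x,y):\ Ax\le by,\ \ 0\le x_j\le y\le1\text{ for all }j\}.$$
Its only integer point is the origin. If $P$ lies in the split set of $(\pi,\pi_0)$, then $0<\pi x-\pi_0y<1$ at every other point of $\widehat P$. The Chvátal cut $\pi x-\pi_0y\le0$ then leaves only the origin. If $\varphi$ is unsatisfiable, the integral affine map $x\mapsto(x,1)$ shows that $(x^*,1)$ lies in the $r$-th closure of $\widehat P$. □

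Taking $t=1$ in Theorem 1.1 gives a statement about rank.

**Theorem 4.4 (Rank).** *For rational polytopes in $[0,1]^n$ with no integer point, it is strongly NP-hard to distinguish Chvátal rank $1$ from split rank greater than $n^{1-\varepsilon}$. In particular, both ranks are NP-hard to approximate within a factor of $n^{1-\varepsilon}$.*

Both ranks are at most $n$ on this class [5], so a factor of $n$ is trivial to achieve. We leave open whether it is NP-hard to distinguish rank $1$ from rank at least $cn$ for some constant $c>0$. Our reduction cannot show this, because it loses a power of $k$, and $k$ is at least the size of $\varphi$.
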